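# Distribution-Free Stabilization Limits for Discrete-Time Systems with Colored Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the mean and variance of an i.i.d. noise guarantee about mean-square stabilization when the input matrix contains both the current and the previous noise sample. The controller knows the noise law and observes the past noise. For scalar systems, we find in closed form the worst optimal rate over all laws, and the range of optimal rates over laws without atoms. For matrix systems with no state-dependent noise and invertible input-noise coefficients, we prove a sharp bound valid for every law without atoms. Finally, in any dimension and with no state-dependent noise, a vanishingly weak coloring proportional to the mean input matrix is shown to cost, in the worst case, exactly one step of input delay.

## I. INTRODUCTION

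Linear quadratic (LQ) control goes back to Kalman [1], and its extension to multiplicative noise to Wonham [2]. Such noise limits what feedback can achieve, and the limits have been studied at length. For example, [3] established the uncertainty threshold principle, [4] treated fading channels, [5] developed control capacity, and [6] allowed input delay. The best achievable mean-square rate was studied in [7].

These works concern white noise, as in the system

$$x_{k+1}=(A_0+A_1\omega_k)x_k+(B_0+B_1\omega_k)u_{k-d}, \tag{1}$$

where $\omega_k$ is scalar, with mean zero and, after rescaling, variance one. Mean-square stabilizability of (1) depends on nothing else about the noise. In particular, $x_{k+1}=ax_k+(b+\omega_k)u_k$ is stabilizable if and only if $a^2<1+b^2$. Li, Xu and Zhang [8], [9] studied finite-horizon LQ control of the colored system

$$x_{k+1}=(A_0+A_1\omega_k)x_k+(B_0+B_1\omega_k+B_2\omega_{k-1})u_{k-d}. \tag{2}$$

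In [8] the noise is again specified only by its mean and variance. It is natural to ask what these two numbers guarantee about stabilizing (2).

Several later or related results are close to this question. Scalar-state problems with correlated coefficients are solved recursively in [10], but the infinite-horizon results there assume independence. The conditions in [11] concern time-invariant controllers and a different, quasi-colored noise. An explicit threshold for i.i.d. uniformly distributed actuation directions is given in [12]. To our knowledge, no sharp limit over all laws of given variance was known for (2) with $d=0$.

This paper makes three contributions. Firstly, for scalar delay-free systems with $B_1B_2\ne0$, we determine the worst optimal rate over all laws and the range of optimal rates over atomless laws. For $x_{k+1}=ax_k+(b+\omega_k+\theta\omega_{k-1})u_k$ with $|a|\ge1$ and $\theta\neq0$, the worst rate is below one exactly when

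$$(a^2-1)\big(2\theta+\max\{a^2,\,1+\theta^2\}\big)<b^2. \tag{3}$$

If $b=0$, every symmetric atomless law has the same threshold, $a^2<1+\theta^2$. Secondly, if $d=0$, $A_1=0$ and $B_1,B_2$ are invertible, we give a sufficient condition on two spectral radii that covers every dimension, every $B_0$ and every atomless law. Finally, if $A_1=0$ and $B_2=\varepsilon B_0$, we show that the worst delay-free rate tends, as $\varepsilon\to0$, to the rate of (1) with $d=1$.

Section II treats the delay-free case. Section III compares it with the one-step delay case, and Section IV concludes.

*Notations:* A prime denotes transpose, $r(A)$ is the spectral radius, and $|y|_M^2=y'My$. Symmetric matrices are compared in the semidefinite order. $\mathcal W$ is the set of laws on $\mathbb R$ with mean zero and variance one, and $\mathcal W_c$ is the subset of atomless laws. The variables $\omega,\omega_{-1},\omega_0,\dots$ are i.i.d. with law $\nu\in\mathcal W$, and $\mathcal F_k$ is generated by $\omega_{-1},\dots,\omega_k$. $\mathcal P_j$ denotes the real polynomials of degree at most $j$.

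## II. DELAY-FREE CASE

Consider (2) with $d=0$, $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. A control is admissible if each $u_k$ is $\mathcal F_{k-1}$-measurable. It may be nonlinear and may depend on $\nu$. The *optimal rate* $\rho(\nu)$ is the infimum of those $\lambda>0$ for which, from every $x_0$, some admissible control gives $E|x_k|^2=O(\lambda^k)$.

**Problem 1:** Determine how $\rho(\nu)$ can vary over $\mathcal W$ and over $\mathcal W_c$.

Put $\Xi(w)=[\,I\ \ wI\,]$ and

$$Y(x,w,u)=\begin{bmatrix}A_0x+(B_0+wB_2)u\\ A_1x+B_1u\end{bmatrix}.$$

The vector $y_k=Y(x_k,\omega_{k-1},u_k)$ is $\mathcal F_{k-1}$-measurable and $x_{k+1}=\Xi(\omega_k)y_k$. Hence $E|x_{k+1}|^2=E|y_k|^2$. For a $2n\times2n$ matrix $M\ge0$, define

$$x'P_M(w)x=\min_u|Y(x,w,u)|_M^2,\qquad \Phi_\nu(M)=E[\Xi(\omega)'P_M(\omega)\Xi(\omega)]. \tag{4}$$

**Remark 1:** The matrix $P_M(\omega)$ must stay inside the expectation. In equations (8)–(10) of [8], $P_{k+1}$ depends on $\omega_k$ before the terminal step, but the derivation takes it outside $E[\,\cdot\,|\mathcal F_{k-1}]$. We therefore do not use that recursion.

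The first lemma is a standard nonlinear Perron–Frobenius argument [13]; compare [7] for white noise.

**Lemma 1:**

(a) If $M>0$ and $\Phi_\nu(M)\le\lambda M$, then $\rho(\nu)\le\lambda$.

(b) If $0\ne M\ge0$, $\lambda>0$ and $\Phi_\nu(M)\ge\lambda M$, then for some $x_0$ and $\kappa>0$, every control gives $E|x_{k+1}|^2\ge\kappa\lambda^k$.

(c) For each $\lambda>\rho(\nu)$ there is an $M$ as in (a). There is also $0\neq M\ge0$ with $\Phi_\nu(M)\ge\rho(\nu)M$, with equality if $M>0$.

In particular, the system is mean-square stabilizable if and only if $\rho(\nu)<1$.

**Proof:** Every control satisfies

$$E|y_0|_M^2\ge x_0'E[P_M(\omega)]x_0,\qquad E|y_{k+1}|_M^2\ge E[y_k'\Phi_\nu(M)y_k]. \tag{5}$$

Equality holds for the feedback that attains the minimum in (4), which gives (a). Part (b) also follows, because $\Phi_\nu(M)\ne0$ implies $E[P_M(\omega)]\ne0$.

The map $\Phi_\nu$ is monotone and positively homogeneous, so it is continuous on $M>0$. Taking $u=0$ shows that it is bounded on $\{M\ge0:\operatorname{tr}M=1\}$. For $\varepsilon>0$, the trace normalization of $M\mapsto\Phi_\nu(M)+\varepsilon I$ therefore maps $\{M\ge\gamma I:\operatorname{tr}M=1\}$ into itself for small $\gamma>0$. Brouwer's theorem gives $M_\varepsilon>0$ of trace one with

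$$\Phi_\nu(M_\varepsilon)+\varepsilon I=\lambda_\varepsilon M_\varepsilon .$$

Let $(M,\lambda_*)$ be a limit point of $(M_\varepsilon,\lambda_\varepsilon)$ as $\varepsilon\to0$. Monotonicity gives $\lambda_*M\le\Phi_\nu(M+sI)$ for every $s>0$. By (4) and dominated convergence, the right side decreases to $\Phi_\nu(M)$ as $s\downarrow0$. Parts (a) and (b) now give $\lambda_*=\rho(\nu)$. If $M>0$, equality follows by continuity. ∎

We turn to $n=m=1$ with $B_1B_2\ne0$. Rescale the input so that $B_1=1$, and write $b=B_0$, $\theta=B_2$. With $z_k=u_k+A_1x_k$, the system is

$$x_{k+1}=\ell(\omega_{k-1})x_k+(b+\omega_k+\theta\omega_{k-1})z_k,$$

where

$$\ell(w)=\alpha+\beta w,\qquad \alpha=A_0-bA_1,\qquad \beta=-\theta A_1 .$$

Assume $\Delta=\alpha^2+\beta^2>0$, since otherwise $A_0=A_1=0$. Define

$$\rho_0=\frac{\Delta}{1+\theta^2},\qquad \rho_a=\sup\Big\{\frac{\ell(w)^2}{1+w^2}:\ b+(1+\theta)w=0\Big\},$$

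with $\sup\emptyset=0$. Put $h=\alpha^2-\beta(\alpha b+\beta)/\theta$, and let $\rho_1$ be the smallest positive zero of

$$H(\rho)=h^2+\big(\Delta+2(\theta-1)h\big)\rho-(b^2+2\theta)\rho^2, \tag{6}$$

with $\rho_1=\infty$ if there is none. These quantities solve Problem 1 for scalar systems.

**Theorem 1:** For the scalar system above, the following hold.

(i) Every $\nu\in\mathcal W_c$ satisfies $0<\rho(\nu)\le\rho_0$. If $(b,\theta)=(0,-1)$, then $\rho(\nu)=\rho_0$ for all $\nu\in\mathcal W_c$.

(ii) If $(b,\theta)\ne(0,-1)$, then $\{\rho(\nu):\nu\in\mathcal W_c\}$ is an interval with left endpoint $0$ and right endpoint

$$\begin{cases}\rho_0,&\alpha^2<\rho_0,\\ \min\{\rho_0,\rho_1\},&\alpha^2\ge\rho_0.\end{cases}$$

(iii) In all cases, $\sup_{\mathcal W}\rho=\max\{\sup_{\mathcal W_c}\rho,\ \rho_a\}$.

To prove this, we fix an eigenpair of $\Phi_\nu$ and ask whether some law produces it. This is a truncated moment problem, whose classical theory is in [14]. Every positive definite $2\times 2$ matrix is a positive multiple of

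$$M=\begin{bmatrix}1&\mu\\ \mu&\mu^2+\tau^2\end{bmatrix},\qquad \tau>0. \tag{7}$$

**Lemma 2:** Let $\rho>0$, let $M$ be as in (7), and put $\delta=(b+(1+\theta)\mu)/\tau$. Some $\nu\in\mathcal W_c$ satisfies $\Phi_\nu(M)=\rho M$ if and only if

$$\rho(1+\theta^2+\delta^2)=\Delta \tag{8}$$

and

$$g(\mu,\tau):=(\alpha\mu-\beta)^2+\alpha^2\tau^2-\rho\big[(b+\mu)^2+\tau^2+\theta^2\big]<0. \tag{9}$$

**Proof:** Put $t(w)=t_0+t_1w$, where $t_0=(b+\mu)/\tau$ and $t_1=\theta/\tau$, and let $q=1+t^2$. Then

$$P_M(w)=\min_z\big[(\ell(w)+\tau t(w)z)^2+\tau^2z^2\big]=\frac{\ell(w)^2}{q(w)}. \tag{10}$$

Let $\pi_0$ and $\pi$ be the linear functionals on $\mathcal P_2$ whose values at $1,w,w^2$ are $1,0,1$ and $1,\mu,\mu^2+\tau^2$, respectively. For $L(p)=\int (p/q)\,d\nu$, the conditions $\nu\in\mathcal W$ and $\Phi_\nu(M)=\rho M$ read

$$L(qp)=\pi_0(p),\qquad L(\ell^2p)=\rho\,\pi(p),\qquad p\in\mathcal P_2. \tag{11}$$

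The quadratic $q$ has no real zero. Hence $q\mathcal P_2\cap\ell^2\mathcal P_2=\mathbb R\,q\ell^2$, and these two spaces span $\mathcal P_4$. Thus (11) defines a unique linear functional on $\mathcal P_4$ exactly when $\pi_0(\ell^2)=\rho\,\pi(q)$, which is (8).

Assume (8), and consider the Hermitian form $\langle f,\tilde f\rangle=L(f\overline{\tilde f})$ on complex polynomials of degree at most two. We claim that it is positive definite exactly when (9) holds.

The polynomials $e_0=t-i$, $e_1=w(t-i)$ and $\ell$ form a basis. By (11), $e_0,e_1$ are orthonormal and $\langle\ell,\ell\rangle=\rho$. So positivity means $|f_0|^2+|f_1|^2<\rho$, where $f_j=\langle\ell,e_j\rangle$. Also by (11),

$$\alpha f_0+\beta f_1=L(\ell^2(t+i))=\rho(\delta+i),\qquad (t_0-i)f_0+t_1f_1=L(\ell q)=\alpha .$$

The determinant $D=\alpha t_1-\beta(t_0-i)$ is nonzero, and

$$Df_0=\rho(\delta+i)t_1-\alpha\beta,\qquad Df_1=\alpha^2-\rho(\delta+i)(t_0-i).$$

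With $T=1+t_0^2+t_1^2$ and $s=\alpha t_0+\beta t_1$, we obtain

$$|D|^2=\Delta T-s^2-\alpha^2,$$

$$|Df_0|^2+|Df_1|^2=\rho^2(1+\delta^2)T-2\rho\alpha\delta s-2\rho\alpha^2+\alpha^2\Delta .$$

Using (8) and $s-\alpha\delta=\theta(\beta-\alpha\mu)/\tau$ gives

$$|D|^2\big(\rho-|f_0|^2-|f_1|^2\big)=\rho\big[\rho\theta^2T-(s-\alpha\delta)^2-\alpha^2\theta^2\big]=-\frac{\rho\theta^2}{\tau^2}\,g(\mu,\tau).$$

This proves the claim.

*Necessity:* Given $\nu$, the functional $L(p)=\int(p/q)\,d\nu$ satisfies (11), so (8) holds. Its Hermitian form is positive definite because $\nu$ has no atoms, so (9) holds.

*Sufficiency:* Define $L$ by (11). The functionals $p\mapsto\int p\,\eta\,dw$, with $\eta\ge0$ bounded and compactly supported, form a convex cone. If $L$ were outside this cone, separation would give $0\ne p\in\mathcal P_4$ with $p\ge0$ on $\mathbb R$ and $L(p)\le0$. But such a $p$ equals $|f|^2$ for a complex polynomial of degree at most two, contradicting positivity. Thus $L$ has a density $\eta$, and $\nu(dw)=q\eta\,dw$ is the required law. ∎

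**Proof of Theorem 1:** We first examine singular matrices $M=vv'$, with $v=(v_0,v_1)'\ne0$. Here

$$P_M(w)=\min_z\big(v_0\ell(w)+[v_0(b+\theta w)+v_1]z\big)^2 .$$

If $v_0=0$, then $\Phi_\nu(M)=0$. Otherwise scale $v_0$ to $1$ and put $w_0=-(b+v_1)/\theta$. Then

$$\Phi_\nu(M)=\ell(w_0)^2\,\nu\{w_0\}\,\Xi(w_0)'\Xi(w_0). \tag{12}$$

Consequently $\Phi_\nu(M)\ge\lambda M$ with $\lambda>0$ holds exactly when $v_1=w_0$ and $\lambda\le\ell(w_0)^2\nu\{w_0\}$. The first condition says that $b+(1+\theta)w_0=0$.

We also use a continuity property. If $M>0$, $\Phi_\nu(M)=\rho(\nu)M$ and $\Phi_{\nu_j}(M)\to\Phi_\nu(M)$, then $\rho(\nu_j)\to\rho(\nu)$ by Lemma 1(a),(b).

(i) Let $\nu$ be atomless. By (10), $\Phi_\nu(I)>0$, so $\rho(\nu)>0$. By (12), the matrix in Lemma 1(c) cannot be singular. It is therefore a positive definite eigenvector, and (8) gives $\rho(\nu)\le\rho_0$. If $(b,\theta)=(0,-1)$, then $\delta=0$ and equality holds.

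(ii) The continuity property applies along every segment in the convex set $\mathcal W_c$. Hence the attained rates form an interval.

Fix $\rho\in(0,\rho_0)$ and put $\delta=(\Delta/\rho-1-\theta^2)^{1/2}>0$. By Lemmas 1 and 2, $\rho$ is attained if and only if the line

$$b+(1+\theta)\mu=\delta\tau \tag{13}$$

meets the open set $\{g<0\}$ in the $(\mu,\tau)$ plane. We may drop the restriction $\tau>0$ because $g$ is even in $\tau$ and (13) is not the axis $\tau=0$.

The quadratic part of $g$ is $(\alpha^2-\rho)(\mu^2+\tau^2)$. If $\rho>\alpha^2$, the line therefore meets $\{g<0\}$.

If $\rho<\alpha^2$, put $e=\alpha b+\beta$. The set $\{g<0\}$ is a possibly empty disc, with center and squared radius

$$\Big(\frac{\alpha\beta+\rho b}{\alpha^2-\rho},\,0\Big),\qquad \frac{\rho\,[e^2+\theta^2(\alpha^2-\rho)]}{(\alpha^2-\rho)^2}.$$

Since $(1+\theta)^2+\delta^2=\Delta/\rho+2\theta$, the line meets the disc exactly when

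$$(\Delta+2\theta\rho)\big[e^2+\theta^2(\alpha^2-\rho)\big]-(\alpha e+\theta\alpha\beta+\theta b\rho)^2>0 .$$

Expanding in $\rho$ and using $\theta h=\theta\alpha^2-\beta e$ shows that the left side equals $\theta^2H(\rho)$.

Now $H(0)=h^2$, and the linear coefficient of $H$ is $\Delta>0$ when $h=0$. Thus all sufficiently small $\rho>0$ are attained. If $\alpha^2<\rho_0$, so is every $\rho\in(\alpha^2,\rho_0)$. Otherwise the attained rates in $(0,\rho_0)$ are those with $H(\rho)>0$. As they form an interval starting at $0$, its right endpoint is $\min\{\rho_0,\rho_1\}$.

(iii) Every $\nu\in\mathcal W$ satisfies

$$\nu\{w\}(1+w^2)^2\le E(1+w\omega)^2=1+w^2 .$$

For $w\ne0$, equality holds for the law supported on $\{w,-1/w\}$. For $w=0$, it is approached by symmetric three-point laws. Hence (12) and Lemma 1(b) give $\sup_{\mathcal W}\rho\ge\rho_a$.

Conversely, let $\rho(\nu)>0$ and take $M$ from Lemma 1(c). If $M$ is singular, (12) gives $\rho(\nu)\le\rho_a$. If $M>0$, let $\nu_s\in\mathcal W_c$ be the law of $\sqrt{1-s^2}\,\omega+s\zeta$, where $\zeta$ is an independent standard Gaussian. The function (10) is bounded and continuous, so $\Phi_{\nu_s}(M)\to\Phi_\nu(M)$ as $s\downarrow0$. The continuity property gives $\rho(\nu)\le\sup_{\mathcal W_c}\rho$. ∎

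Without state-dependent noise the answer is simpler, and it extends to fully actuated plants driven through one scalar gain.

**Corollary 1:** Let $n$ be arbitrary, $A_1=0$ and $a=r(A_0)\ge1$. Suppose $B_1$ has full row rank, $B_0=bB_1$ and $B_2=\theta B_1$ with $\theta\ne0$.

(i) $\sup_{\mathcal W}\rho<1$ if and only if (3) holds.

(ii) $\sup_{\mathcal W_c}\rho<1$ if and only if $a^2<1+\theta^2$ or $(a^2-1)(a^2+2\theta)<b^2$.

(iii) If $b=0$, then $\rho(\nu)=a^2/(1+\theta^2)$ for every symmetric $\nu\in\mathcal W_c$.

**Proof:** We may take $B_1=I$. Let $\hat\rho(\nu)$ be the rate of the scalar system

$$\chi_{k+1}=\chi_k+(b+\omega_k+\theta\omega_{k-1})v_k,\qquad \chi_0=1.$$

The control $u_k=v_kA_0^{k+1}x_0$ gives $x_k=\chi_kA_0^kx_0$, so $\rho\le a^2\hat\rho$. Conversely, choose a complex vector $p$ and a real $x_0$ with $p'A_0=\lambda p'$, $|\lambda|=a$ and $p'x_0=1$. Under any control, $\operatorname{Re}(\lambda^{-k}p'x_k)$ is a trajectory of the scalar system. Hence $\rho=a^2\hat\rho$.

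For the scalar system, $\alpha=h=\Delta=1$ and $S^2H(1/S)=(S-1)(S+2\theta)-b^2$. This polynomial has roots $S_-\le1\le S_+$, and Theorem 1 gives

$$\sup_{\mathcal W_c}\rho=\frac{a^2}{\max\{1+\theta^2,S_+\}} .$$

This proves (ii).

For (i) we also need $a^2\rho_a<1$, that is, $(a^2-1)(1+\theta)^2<b^2$. If $a^2<1+\theta^2$, this is the only condition. Otherwise it follows from the condition in (ii), since $a^2+2\theta\ge(1+\theta)^2$.

For (iii), the intermediate value theorem gives $\tau>0$ with

$$E\frac{\tau^2}{\tau^2+\theta^2\omega^2}=\frac1{1+\theta^2}.$$

Take $M=\operatorname{diag}(1,\tau^2)$. Then $EP_M(\omega)=1/(1+\theta^2)$, and $E[\omega P_M(\omega)]=0$ by symmetry. Taking expectations in $(\tau^2+\theta^2\omega^2)P_M(\omega)=\tau^2$ gives $E[\omega^2P_M(\omega)]=\tau^2/(1+\theta^2)$. Thus $\Phi_\nu(M)=M/(1+\theta^2)$, and Lemma 1 applies. ∎

**Remark 2:** When $A_1=0$, a white gain with mean zero stabilizes no unstable plant. The gain $\omega_k+\theta\omega_{k-1}$ stabilizes every scalar plant with $a^2<1+\theta^2$, whatever the atomless law. This threshold is exact for Gaussian, uniform and all other symmetric atomless laws. On the other hand, if $\theta\notin\{0,-1\}$, Theorem 1(ii) shows that every scalar plant is stabilizable under some atomless law.

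The next theorem gives a distribution-free guarantee when the coefficient matrices are unrelated.

**Theorem 2:** Let $A_1=0$ and $m=n$, and let $B_1,B_2$ be invertible. For every $B_0$ and every $\nu\in\mathcal W_c$,

$$\rho(\nu)\le\Big[\frac1{r(A_0)^2}+\frac1{r(B_1B_2^{-1}A_0)^2}\Big]^{-1}, \tag{14}$$

where the right side is $0$ if either spectral radius vanishes. Equality holds when $B_0=0$, $B_2=\theta B_1$ and $\nu$ is symmetric.

The proof removes the law by taking the trace of an averaged projection. The same device underlies Tyler's scatter estimator [15] and the threshold in [12].

**Proof:** Change the input so that $B_1=I$, and assume $\rho=\rho(\nu)>0$. Take $M$ from Lemma 1(c). Let $\mathcal N=\ker M$, and give $\mathcal V=\mathbb R^{2n}/\mathcal N\ne\{0\}$ the inner product induced by $M$. Define

$$\Psi(w)=[\,I\ \ \ {-B_0-wB_2}\,],\qquad U=\begin{bmatrix}A_0&-B_0B_2^{-1}A_0\\0&-B_2^{-1}A_0\end{bmatrix}.$$

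Since $\Psi(w)U=A_0\Xi(w)$, the vectors $Y(\Xi(w)y,w,u)$, $u\in\mathbb R^n$, fill the affine space $Uy+\ker\Psi(w)$. Let $\Pi(w)$ be the orthogonal projection in $\mathcal V$ onto the orthogonal complement of the image of $\ker\Psi(w)$. By (4),

$$\rho|y|_M^2\le y'\Phi_\nu(M)y=E|\Pi(\omega)Uy|_M^2. \tag{15}$$

Thus the preimage of $\mathcal N$ under $U$ is contained in $\mathcal N$. Its dimension is at least $\dim\mathcal N$, so it equals $\mathcal N$. Therefore $U$ induces an invertible map $\bar U$ on $\mathcal V$.

Sum (15) over the images under $\bar U^{-1}$ of an orthonormal basis. By Schur's inequality, the squared moduli of the eigenvalues of a matrix sum to at most its squared Frobenius norm. Hence

$$0<\rho\sum_j|\lambda_j(\bar U)|^{-2}\le\rho\|\bar U^{-1}\|_F^2\le E\operatorname{rank}\Pi(\omega). \tag{16}$$

Let $\mathcal N_0=\{x:(x,0)\in\mathcal N\}$, let $\mathcal N_1$ be the projection of $\mathcal N$ onto the second block, and put $n_j=n-\dim\mathcal N_j$. We have

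$$\operatorname{rank}\Pi(w)=2n-\dim(\mathcal N+\ker\Psi(w))=n-\dim\Psi(w)\mathcal N .$$

Since $\Psi(w)\mathcal N\supseteq\mathcal N_0$, this rank is at most $n_0$. As $w\to\infty$, the restriction of $\Psi(w)/w$ to $\mathcal N$ tends to a map of rank $\dim\mathcal N_1$. The minors of the restriction of $\Psi(w)$ are polynomials in $w$, so $\operatorname{rank}\Pi(w)\le n_1$ outside a finite set. Because $\nu$ has no atoms, the right side of (16) is at most $\min\{n_0,n_1\}$. In particular, $n_0,n_1\ge1$.

By the triangular form of $U$, the spectrum of $\bar U$ consists of $n_0$ eigenvalues of $A_0$ and $n_1$ eigenvalues of $-B_2^{-1}A_0$. So both spectral radii are positive, and (16) gives

$$\rho\big[n_0\,r(A_0)^{-2}+n_1\,r(B_2^{-1}A_0)^{-2}\big]\le\min\{n_0,n_1\}.$$

This implies (14). The equality case is trivial if $r(A_0)=0$. Otherwise it is Corollary 1(iii), whose proof needs only $a>0$. ∎

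## III. ONE-STEP DELAY CASE

Now consider (2) with $d=1$ and initial values $x_0,u_{-1}$. As before, $u_k$ is $\mathcal F_{k-1}$-measurable. Denote the optimal rate by $\rho_d$.

**Problem 2:** Determine how much of the advantage of a delay-free input survives under the worst noise law.

Put $y_k=Y(x_k,\omega_{k-1},u_{k-1})$, with blocks $y_k^0,y_k^1$. Then $y_{k+1}=Y(\Xi(\omega_k)y_k,\omega_k,u_k)$, where both $y_k$ and $u_k$ are $\mathcal F_{k-1}$-measurable. The map (4) is replaced by

$$y'\Phi_d(M)y=\min_uE|Y(\Xi(\omega)y,\omega,u)|_M^2. \tag{17}$$

Lemma 1 holds for $\Phi_d$ and $\rho_d$. Only the initial step in part (b) changes. If $\Phi_d(M)\ne0$, taking $u=0$ in (17) shows that $|Y(x_0,w,0)|_M>0$ for some $x_0$, and we start there with $u_{-1}=0$.

The map (17) involves only two moments, so $\rho_d$ does not depend on $\nu$. Since $\Phi_\nu\le\Phi_d$, Lemma 1 gives

$$\sup_{\nu\in\mathcal W}\rho(\nu)\le\rho_d. \tag{18}$$

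The following theorem gives two regimes in which this bound is tight.

**Theorem 3:** Let $A_1=0$.

(i) Let $A_0,B_0,B_1$ be arbitrary matrices of compatible dimensions, and let $B_2=\varepsilon B_0$. Write $\rho^\varepsilon(\nu)$ and $\rho_d^\varepsilon$ for the two rates. Then

$$\lim_{\varepsilon\to0,\ \varepsilon\ne0}\ \sup_{\nu\in\mathcal W}\rho^\varepsilon(\nu)=\rho_d^0,$$

the optimal rate of the white-noise system (1) with one step of delay.

(ii) Let $n=m=1$ and $(A_0,B_0,B_1,B_2)=(a,b,1,\theta)$, where $a\ne0$, $\theta\ne-1$ and $b^2\le(\theta^2-1)(1+\theta)^2$. Then

$$\sup_{\nu\in\mathcal W}\rho(\nu)=\rho_d=\frac{a^2(1+\theta)^2}{b^2+(1+\theta)^2}.$$

**Proof:** (i) *Upper bound.* Let $\lambda>\rho_d^0$. At $\varepsilon=0$, Lemma 1(c) gives $M>0$ and a matrix $K$ such that

$$E|Y(\Xi(\omega)y,\omega,Ky)|_M^2\le\lambda|y|_M^2 .$$

The left side is a quadratic form whose coefficients are continuous in $\varepsilon$. Hence $\limsup_{\varepsilon\to0}\rho_d^\varepsilon\le\lambda$, and (18) applies.

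*Lower bound.* Assume $\rho:=\rho_d^0>0$, and let $\Phi_d$ refer to $\varepsilon=0$. Take $0\ne M\ge0$ with $\Phi_d(M)\ge\rho M$. By (17), $\Phi_d(M)$ is block diagonal, and by monotonicity it satisfies the same inequality. We may therefore assume $M=\operatorname{diag}(X,Z)$. Then

$$\Phi_d(M)=\operatorname{diag}(G,\ A_0'XA_0),\qquad x'Gx=\min_u\big(|A_0x+B_0u|_X^2+|B_1u|_Z^2\big).$$

Increasing $Z$ to $A_0'XA_0/\rho$ preserves the inequality. After this change,

$$\rho X\le G\le A_0'XA_0=\rho Z .$$

Thus $\ker Z\subseteq\ker X$. Since $\operatorname{rank}Z\le\operatorname{rank}X$, the two kernels coincide.

For $\varepsilon\neq0$, let $\nu_\varepsilon\in\mathcal W$ put mass $1/(1+\varepsilon^2)$ at $\varepsilon$ and the remaining mass at $-1/\varepsilon$. At these two points, $B_0+wB_2$ equals $(1+\varepsilon^2)B_0$ and $0$, respectively. For the delay-free colored system, this gives

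$$P_M(\varepsilon)\ge\frac{G}{(1+\varepsilon^2)^2}\ge\frac{\rho X}{(1+\varepsilon^2)^2},\qquad P_M(-1/\varepsilon)=A_0'XA_0=\rho Z .$$

Therefore

$$y'\Phi_{\nu_\varepsilon}(M)y\ge\frac{\rho}{(1+\varepsilon^2)^3}\Big(|y^0+\varepsilon y^1|_X^2+|\varepsilon y^0-y^1|_Z^2\Big).$$

The seminorms $|\cdot|_X$ and $|\cdot|_Z$ have the same kernel, so they are equivalent. The right side is thus at least $(\rho-O(|\varepsilon|))|y|_M^2$, uniformly in $y$. Lemma 1(b) gives $\rho^\varepsilon(\nu_\varepsilon)\ge\rho-O(|\varepsilon|)$.

(ii) Put $w_*=-b/(1+\theta)$. The claimed value is $\rho_a=a^2/(1+w_*^2)$, and the hypothesis says that $a^2/\theta^2\le\rho_a$. By Theorem 1(iii) and (18), it suffices to show $\rho_d\le\rho_a$.

In the delayed system, $s_k=y_k^0+w_*y_k^1$ satisfies

$$s_{k+1}=as_k+(\omega_k-w_*)(ay_k^1+\theta u_k).$$

Choose $u_k$ so that $ay_k^1+\theta u_k=aw_*s_k/(1+w_*^2)$. Then $Es_{k+1}^2=\rho_aEs_k^2$, and

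$$y_{k+1}^1=u_k=-\frac a\theta\,y_k^1+\frac{aw_*}{\theta(1+w_*^2)}\,s_k .$$

Hence $E|y_k|^2=O(k^2\rho_a^k)$, as required. ∎

**Remark 3:** Part (i) shows that the worst-case rate can be discontinuous at white noise. A rare large sample carries almost all the variance, and it also cancels the next mean input gain. For the scalar plant in (3) with $b=10$, white noise allows $a^2<101$. As $\theta\to0$, the bound guaranteed for all laws tends to $(1+\sqrt{401})/2\approx10.5$.

## IV. CONCLUSIONS

For delay-free systems with colored multiplicative noise, the mean and variance generally do not determine the optimal mean-square rate. We found their exact guarantee for scalar systems. When $A_1=0$, we also obtained a sharp matrix bound for atomless laws and invertible $B_1,B_2$, and two regimes in which the worst law removes the whole benefit of a delay-free input. The exact worst rate for general matrices at a fixed $B_2$, and for moving averages of higher order, is not determined here.
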